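# Capturing a Particle-Filter Observer from Inside a Tracking Envelope: A Small-Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal obfuscation is usually paid for continuously, in tracking error. This article asks whether it can be paid for once. The observer is the Rao–Blackwellized particle filter (RBPF) of Wang, Guralnik and Dixon, with propagation noise shared by its $N$ particles. The filter is *captured* when all particles carry the same intent, and capture is irreversible. The analysis takes place in the limit where isotropic sensor noise of size $s$ and the disturbances vanish together. The input is unconstrained, the reference path is no faster than the observer's motion model, and the envelope stays away from the workspace boundary.

Suppose the envelope radius $\rho$ exceeds three steps of that model. An agent that sees the particles can then capture the filter in $O(1+\log N/\log(1/s))$ steps with probability tending to one, even when $N$ is as large as $e^{c/s^2}$. It chooses the false intent from any prescribed open set, and afterwards tracks its true reference up to the disturbance. When the Kalman gain $K$ is near one, sampling is fast, and the resampling threshold is a unit fraction of $N$, a converse locates the critical radius for capture at
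$$\rho_c=\frac{s}{1-K}\sqrt{\tfrac12\log N},$$
up to an explicit small relative error. An open-loop version is proved for $N=s^{-\nu+o(1)}$ in dimension $n$, when $\nu/n>1$ is not an integer.

## 1 Introduction

Deceptive motion planning trades task performance for an observer's uncertainty [4, 5]. Wang, Guralnik and Dixon [1] give this trade a control-theoretic form. Their agent tracks a reference path inside an envelope, while a passive adversary runs an RBPF, derived from [2], over its possible intents. Using probabilistic control barrier functions [3], they bound the privacy lost in one filter update. They also anticipate that obfuscation becomes infeasible once the tracking error must be practically stable.

Behind this formulation lies the premise that privacy has to be defended at every update. One-step guarantees with failure probability $\delta$ compound to $(1-\delta)^k$ over $k$ updates. However, the resampling rule of [1] suggests another approach. It copies the $N_{\rm eff}$ heaviest particles and draws new hypotheses only for the slots left over by rounding. There are fewer than $N_{\rm eff}$ such slots. Thus, the fewer particles explain an observation, the fewer new ones are drawn.

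Loss of diversity under resampling is classical [6], as is the remedy of injecting random particles [7]. Bengtsson, Bickel and Li [8] showed that one update can put almost all weight on one particle when the dimension is large. Deliberate steering of a Kalman filter is studied in [9], and motion that alternates between apparent goals appears in [4]. Here the dimension is two or three, and $N$ may be exponentially larger than the $s^{-n}$ points needed to resolve the workspace. The collapse is built over many updates out of the injection mechanism itself.

The present paper addresses the following question: can a finite maneuver inside the envelope end the adversary's inference for good, and how wide must the envelope be?

**Contributions.** All results are asymptotic in the noise level and hold under Assumptions 1 and 2 below.

First, for envelopes wider than three modeled steps and $\log N\le c/s^2$, a controller with access to the particles is shown to capture the filter on a false intent (Theorem 1). It zigzags so that only newly drawn particles can explain each observation, which divides their number by about $s^{-n}$ per step. If the start and the false goal are far from the true goal, privacy stays at the level of a flat prior for all time (Corollary 1). This replaces the finite-horizon guarantee of [1] by an infinite-horizon one, and rules out the anticipated infeasibility in this regime.

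Second, for high Kalman gain and fast sampling, a converse over all controllers nearly matches the required envelope (Theorem 2).

Third, two hypotheses are relaxed. For generic polynomial $N>s^{-n}$, access to the particles is unnecessary (Theorem 3). If the particles have independent propagation noise, $N\ge 1/s$ and $s^2\log N\to0$, capture still occurs, and a dither maintains it over any fixed horizon (Theorem 4).

## 2 Background

Section 2.1 restates the filter of [1, Section 2.1] for isotropic noise. Section 2.2 lists the probabilistic tools.

### 2.1 Intent Inference

**Intent Model.** Let $n\in\{2,3\}$, let $\mathbb B\subset\mathbb R^n$ be the closed unit ball, and let $\Omega\triangleq R\mathbb B$. An intent consists of a goal, a radius and an arrival time,
$$\theta=(g,r,t)\in\Theta\triangleq\Omega\times[r_{\min},r_{\max}]\times[T_{\min},T_{\max}],$$
where $0<r_{\min}<r_{\max}<R$ and $0<T_{\min}<T_{\max}$. The adversary associates with $\theta$ the motion $\dot x=\lambda(\theta)(g-x)$, where $\lambda(\theta)\triangleq\max\{\bar d/r,\ t^{-1}\log(R/r)\}$ and $\bar d$ bounds the disturbance. At time $k\Delta t$ it observes $y_k=x_k+w_k$, with independent $w_k\sim\mathcal N(0,s^2I)$.

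**Initialization.** Particle $i$ carries an intent $\theta_i$, an estimate $\hat x_i$, an error covariance $P_is^2I$ and a weight $\omega_i$. Initially the intents are independent and uniform on $\Theta$, with $\hat x_i=y_0$ and $\omega_i=1/N$. The covariance of a newly drawn particle is not specified in [1]. Any $P_i\in[0,1]$ fixed before the draw is allowed here.

**Propagation Step.** Write the filter's process covariance as $\tau s^2I$, and put $\lambda_i\triangleq\lambda(\theta_i)$. At step $k$, define
$$a_i\triangleq\hat x_i+\lambda_i\Delta t\,(g_i-\hat x_i),\qquad \chi_i\triangleq\frac1{1+\tau+\lambda_i^2P_i},\qquad \varepsilon_i\triangleq\chi_i\,(y_k-a_i-\xi_k),$$
with independent $\xi_k\sim\mathcal N(0,\Delta t^2\tau s^2I)$. Call $a_i$ the *prediction* and $\varepsilon_i$ the *residual*. The Kalman gain is $1-\chi_i$, and the update is $\hat x_i\leftarrow y_k-\varepsilon_i$, $P_i\leftarrow1-\chi_i$.

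In [1] the noise $\xi_k$ carries no particle index, and it is taken to be shared by all particles. The other reading is treated in Theorem 4.

**Bayesian Update Step.** The weights become
$$\omega_i^\sharp\triangleq\frac{\omega_iL_i}{\sum_j\omega_jL_j},\qquad L_i\triangleq\exp\!\big(-\|\varepsilon_i\|^2/2s^2\big).$$

**Resampling Step.** Let $N_{\rm eff}\triangleq\lfloor1/\sum_i(\omega_i^\sharp)^2\rfloor$. If $N_{\rm eff}\ge N_0$, the weights are kept. Otherwise the set $\mathcal M$ of the $N_{\rm eff}$ heaviest particles is *retained*, and each $i\in\mathcal M$ receives $\lfloor N\omega_i^\sharp/\omega_{\rm eff}\rfloor$ copies, where $\omega_{\rm eff}\triangleq\sum_{j\in\mathcal M}\omega_j^\sharp$. The remaining slots receive independent particles with $(\theta,\hat x)$ uniform on $\Theta\times\Omega$. All weights are reset to $1/N$. (The earlier rule in [2] retains $N_0$ particles and is not covered here.)

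**KL-based information leakage measurement.** In [1], each $\theta$ is represented by a density $q_\theta$ with goal marginal $\mathcal N(g,\sigma_x^2I)$. For the true intent $\theta^*$, with goal $x^*$, privacy at the end of step $k$ is measured by
$$H_k\triangleq D_{KL}\big(q_{\theta^*}\,\big\|\,\textstyle\sum_i\omega_iq_{\theta_i}\big).$$
Large values favor the agent. Passing to goal marginals and applying Jensen's inequality, $\int q\log\hat q\le\log\int q\hat q$, gives
$$H_k\ge\tfrac n2\log\tfrac2e-\log S_k,\qquad S_k\triangleq\sum_i\omega_i\gamma(g_i),\qquad \gamma(g)\triangleq e^{-\|g-x^*\|^2/4\sigma_x^2}.\tag{1}$$

### 2.2 Probabilistic tools

Let $X_i\in[0,1]$ be independent, and let $X=\sum_iX_i$ have mean $\mu$. The Chernoff and Hoeffding bounds [10] give
$$\mathbb P\big[X\notin[\mu/2,2\mu]\big]\le2e^{-\mu/8},\qquad \mathbb P[X\ge u]\le(e\mu/u)^u\quad(u\ge\mu),$$
$$\mathbb P\big[\textstyle\sum_i\alpha_i(X_i-\mathbb EX_i)\ge\delta\big]\le\exp\big(-2\delta^2/\sum_i\alpha_i^2\big).$$
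Prékopa's theorem [11] states that marginals of log-concave functions are log-concave.

## 3 Problem Formulation

The agent obeys $\dot x\in u+\bar d\mathbb B$ with unconstrained, piecewise constant input. At step $k$ it selects a waypoint $p_k$, applies $u=(p_k-x_{k-1})/\Delta t$, and arrives at $x_k=p_k+d_k$. The disturbances $d_k$ form an arbitrary fixed sequence, unknown to the agent, with $\|d_k\|\le\bar d\Delta t$.

Let $(x_k^d)_{k\ge0}$ be the sampled reference path, with $x_0^d=x_0$. It may, for example, travel to $x^*$ and stay there. A policy is *admissible* if it guarantees $\|x_k-x_k^d\|\le\rho$ for all $k$. As in [1], a policy may read the state of the filter.

**Assumption 1 (Small noise).** The noise level $s$ tends to zero and $N=N(s)\to\infty$. The ratio $\bar d/s$ and the parameter $\tau>0$ are fixed, and $N=JN_0$ for a fixed integer $J\ge2$. All other data are fixed.

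The process covariance in [1] is proportional to $\bar d^2$, so fixing $\tau$ leaves the filter's tuning unchanged. The experiment in [1] has $J=4$. For small $s$, the gain $\lambda(\theta)=t^{-1}\log(R/r)$ ranges over a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Define
$$h\triangleq2R\lambda_+\Delta t,\qquad \chi_-\triangleq\frac1{1+\tau+\lambda_+^2},\qquad \chi_+\triangleq\frac1{1+\tau},\qquad \ell\triangleq s\sqrt{2\log N}.$$
Then $\chi_i\in[\chi_-,\chi_+]$, and $h$ bounds the modeled step $\|a_i-\hat x_i\|$ whenever $\hat x_i\in\Omega$. A residual of length $\ell$ has likelihood $1/N$.

**Assumption 2 (Geometry).** One has $\|x_k^d-x_{k-1}^d\|\le h$ for all $k$, and $\sup_k\|x_k^d\|+\rho<R-h$.

The filter is *captured* if all $N$ particles have the same intent. The problem is to decide when an admissible policy can bring this about.

Throughout, $c,C>0$ denote constants that depend only on the fixed data and may change between occurrences. All statements are for sufficiently small $s$, and $|E|$ denotes the Lebesgue measure of $E$.

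## 4 Probabilistic Capture Bounds

This section bounds the effect of two kinds of step and then composes the bounds.

### 4.1 Information-state dynamics

Let $M_k$ be the number of particles drawn at the end of step $k$, with $M_0\triangleq N$. During step $k+1$ these particles are called *new*, and the others *old*. If step $k$ resamples, then
$$M_k=\sum_{i\in\mathcal M}\big\{N\omega_i^\sharp/\omega_{\rm eff}\big\}<N_{\rm eff},\tag{2}$$
where braces denote the fractional part. In particular, $N_{\rm eff}=1$ produces $N$ copies of one particle.

A *family* is the set of particles sharing an intent. Almost surely its members descend from one draw, so they have equal estimates, covariances and weights. A captured filter therefore has $N_{\rm eff}=N$ at all later steps. It never resamples again, whatever the agent does.

Call step $k$ *quiet* if $\|w_k\|,\|\xi_k\|\le\sqrt s$, with $\xi_0\triangleq0$. A step fails to be quiet with probability at most $Ce^{-c/s}$.

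**Lemma 1 (New particles).** Suppose $p_k$ is fixed before the new particles are drawn, with $\|p_k-x_k^d\|\le\rho$, and with $p_1=x_0$ if $k=1$. Condition on everything preceding the draw and on $w_k,\xi_k$. Suppose steps $0,\dots,k$ are quiet. Then there is a constant $b_0>0$ for which the following holds.

> **(D)** The new residuals are independent, with densities at most $C$ everywhere and at least $c$ on $b_0\mathbb B$.

If $k\ge2$, then given all residuals, the goals of the new particles with $\varepsilon_i\in b_0\mathbb B$ are independent and uniform on $\Omega$.

*Proof.* Let $k\ge2$. Given $\theta_i$, the prediction $a_i$ is uniform on the ball with center $\lambda_i\Delta t\,g_i$ and radius $(1-\lambda_i\Delta t)R\ge R/2$. This ball contains $(R-h)\mathbb B$, which contains a neighborhood of $y_k-\xi_k$ of fixed radius. Hence (D) holds. On $b_0\mathbb B$, the conditional density of $\varepsilon_i$ equals $[\chi_i(1-\lambda_i\Delta t)]^{-n}/|\Omega|$. It does not depend on $g_i$, which proves the last claim.

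For $k=1$, given $(r_i,t_i)$, the prediction is uniform on a ball of radius $\lambda_i\Delta tR$. That ball contains $y_0+\lambda_-\Delta t\,h\,\mathbb B$. Since $y_1-\xi_1=y_0+O(\sqrt s)$, (D) follows again. ∎

For a step with $M$ new particles, put $m\triangleq Ms^n$. The controller will enforce the following condition.

> **(O)** Every old particle has $L_i\le s$, and the old likelihoods sum to at most $sm$.

Fix the slowly growing scales
$$\Lambda\triangleq\sqrt{\log(1/s)},\qquad A\triangleq\Lambda^{1/(2n)}.$$

### 4.2 Evasion Step

Under (O), the supply of new particles shrinks by a factor of order $s^n$. A lower bound on the supply is also needed, because the agent must find a suitable new particle at the end.

**Lemma 2 (Thinning).** Suppose a step starts from uniform weights, the new particles satisfy (D), the old likelihoods are fixed and satisfy (O), and $m\ge\Lambda$. With probability at least $1-Ce^{-cm}$:

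1. resampling occurs, and every retained particle is new and has $\|\varepsilon_i\|\le Cs$;
2. $W\triangleq\sum_{i\in\mathcal M}L_i$ lies in $[cm,Cm]$;
3. the number $M'$ of particles drawn lies in $[cm,Cm]$.

*Proof.* Put $Q_1\triangleq\sum_iL_i$ and $Q_2\triangleq\sum_iL_i^2$, so that $N_{\rm eff}=\lfloor Q_1^2/Q_2\rfloor$. By (D), a new particle has $cs^n\le\mathbb EL_i^2\le\mathbb EL_i\le Cs^n$. By (O) and the Chernoff bound, except with probability $Ce^{-cm}$,
$$cm\le Q_2\le Q_1\le Cm,\qquad\text{and hence}\qquad c_1m\le N_{\rm eff}\le C_1m.\tag{3}$$
Since $m\le Ns^n$, this gives $N_{\rm eff}<N_0$.

For fixed $b$, the probability of $\|\varepsilon_i\|\le bs$ lies between $cb^ns^n$ and $Cb^ns^n$. There are therefore constants $b_1<b_2$ such that, except with probability $Ce^{-cm}$,
$$\#\{i\text{ new}:\|\varepsilon_i\|\le b_1s\}<c_1m,\qquad \#\{i\text{ new}:\|\varepsilon_i\|\le b_2s\}>C_1m.\tag{4}$$
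Let $\mathscr E$ be the event that (3) and (4) hold. Old particles have $L_i\le s<e^{-b_2^2/2}$. Thus, on $\mathscr E$, the set $\mathcal M$ contains the first set in (4) and is contained in the second. This proves items 1 and 2, and (2) gives $M'\le Cm$.

It remains to bound $M'=\sum_{i\in\mathcal M}\{NL_i/W\}$ from below. The terms are coupled through $\mathcal M$ and $W$, so the likelihoods will be randomized in a way that fixes both.

Let $I\triangleq[e^{-b_1^2/2},e^{-b_1^2/8}]$, and let $\mathcal I$ be the set of new particles with $L_i\in I$. By (D), each new $L_i$ has density between $cs^n$ and $Cs^n$ on $I$. Hence $\#\mathcal I\ge cm$, except with probability $Ce^{-cm}$. Given $\mathcal I$ and all likelihoods outside it, those inside are independent, with densities in $[c,C]$ on $I$.

Split $\mathcal I$ into triples in index order. Write the likelihoods of a triple in cylindrical coordinates,
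$$\bar L+\beta\cos(\varphi+2\pi j/3),\qquad j=0,1,2.$$
Their sum and their sum of squares do not depend on $\varphi$. Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal I$, the likelihoods belonging to no triple, and the pairs $(\bar L,\beta)$. Then $Q_1$, $Q_2$ and $\mathscr E$ are $\mathcal G$-measurable. On $\mathscr E$ one has $\mathcal I\subset\mathcal M$, so $\mathcal M$ and $W$ are determined by $\mathcal G$ as well. Given $\mathcal G$, the angles are independent.

Call a triple *regular* if $\bar L$ lies in the middle third of $I$ and $|I|/6\le\beta\le|I|/3$. Given $\mathcal I$, triples are regular independently, each with probability at least $c$. So there are at least $cm$ regular triples, except with probability $Ce^{-cm}$.

The whole circle of a regular triple lies in $I^3$, and the Jacobian of the coordinates does not depend on $\varphi$. Its angle therefore has conditional density at least $c$. Consequently its first likelihood has conditional density at least $c$ on $[\bar L-\beta,\bar L+\beta]$. On $\mathscr E$ one has $N/W\ge cs^{-n}\to\infty$, so this likelihood satisfies $\{NL_i/W\}\ge1/2$ with conditional probability at least $c$. A final Chernoff bound, given $\mathcal G$, yields $M'\ge cm$. ∎

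### 4.3 Selection Step

Fix a nonempty open set $G\subset\Theta$ of desired false intents. Given a ball $B$, call a new particle $i$ *eligible* if $\theta_i\in G$, $a_i\in B$, and $\|a_j-a_i\|\ge As$ for every other new particle $j$.

**Lemma 3 (Selection).** Suppose a step starts from uniform weights, with $M\to\infty$ independent new particles and $m<\Lambda$. Suppose their predictions lie in $\Omega$ and have densities at most $C$. Let $B$ be a ball of fixed radius with
$$\mathbb P[\theta_i\in G,\ a_i\in E]\ge c|E|\quad\text{for all Borel }E\subset B.\tag{5}$$
Suppose (O) holds whenever the waypoint is in $B$ and the step is quiet. Then, with probability $1-o(1)$, an eligible particle exists, and steering to the prediction of the first one ends the step with $N$ copies of it.

*Proof.* Pack $B$ with at least $c(As)^{-n}$ disjoint cubes of side $3As$. Call a cube *good* if it contains exactly one new prediction, that prediction lies in the concentric cube of side $As$, and its intent is in $G$. A good cube supplies an eligible particle.

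For a cube $U$, let $f_{iU}\triangleq\mathbb P[a_i\in U]\le f\triangleq C(3As)^n$. Let $f'_{iU}\ge cf$ be the probability that $a_i$ is in the central cube and $\theta_i\in G$. Then
$$\mathbb P[U\text{ good}]=\sum_if'_{iU}\prod_{j\ne i}(1-f_{jU})\ge cMfe^{-2Mf}.$$
The expected number of good cubes is therefore $\mu\ge cMe^{-2Mf}$. If $Mf\le1$, then $\mu\ge cM\to\infty$. Otherwise $M\ge1/f\ge1/s$, while $Mf\le C\Lambda^{3/2}=o(\log(1/s))$, and again $\mu\to\infty$.

For $U\ne V$, the inequality $1-x-y\le(1-x)(1-y)$ gives
$$\mathbb P[U,V\text{ good}]=\sum_{i\ne i'}f'_{iU}f'_{i'V}\prod_{j\ne i,i'}(1-f_{jU}-f_{jV})\le\frac{\mathbb P[U\text{ good}]\,\mathbb P[V\text{ good}]}{(1-f)^2}.$$
By Chebyshev's inequality, the probability that no cube is good is at most $1/\mu+Cf=o(1)$.

Next, cover $\Omega$ by $O(s^{-n})$ grid cubes of side $s$. Each holds more than $\Lambda^2$ new predictions with probability at most $(C/\Lambda)^{\Lambda^2}=s^{\log(\Lambda/C)}$. With probability $1-o(1)$, none does.

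Let the waypoint be $a_i$, with $i$ eligible. With probability $1-o(1)$, the step is quiet and $\|d_k+w_k-\xi_k\|\le\sqrt A\,s$. Then $L_i\ge e^{-A/2}$. Summing over grid cubes and using (O) gives
$$\sum_{j\ne i}L_j\le s\Lambda+\sum_{j\ne i,\ j\text{ new}}\exp\!\Big(-\frac{\chi_-^2\|a_j-a_i\|^2}{8s^2}\Big)\le s\Lambda+C\Lambda^2e^{-cA^2}=o(e^{-A/2}).$$
Hence $\omega_i^\sharp=1-o(1)$, and $N_{\rm eff}=1$. ∎

### 4.4 Composite Capture Bound

Suppose $\rho>3h$, and fix a positive $\ell_0<2\chi_-(\rho-h)$. Choose $\eta\in(0,\rho-3h)$ with $\chi_-(2\rho-2h-\eta)>\ell_0$. Let $v$ be a unit vector and $\rho'\triangleq\rho-\bar d\Delta t$. The zigzag waypoints are
$$\bar p_1\triangleq x_0,\qquad \bar p_k\triangleq x_k^d+(-1)^k\rho'v\quad(k\ge2).\tag{6}$$

For $k\ge2$, let $B_k$ be the ball of diameter $\eta$ that touches the boundary of $x_k^d+\rho'\mathbb B$ from inside at $\bar p_k$. It lies in $(R-h)\mathbb B$, so it satisfies (5) by the proof of Lemma 1.

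For $k=1$, take an interior point $\theta^\dagger$ of $G$. Let $B_1$ be a small fixed ball about $x_0+\lambda(\theta^\dagger)\Delta t\,(g^\dagger-x_0)$, which is within $2h$ of $x_1^d$. If step $0$ is quiet and $(r,t)$ is near $(r^\dagger,t^\dagger)$, the predictions of goals near $g^\dagger$ cover $B_1$. Thus (5) holds here too, and $B_1\subset x_1^d+\rho'\mathbb B$.

The policy $\mathbf{Cap}$ has three stages:

1. *Evade.* While $M_{k-1}s^n\ge\Lambda$, take $p_k=\bar p_k$.
2. *Select.* At the first step $T$ with $M_{T-1}s^n<\Lambda$, steer to the prediction of the first particle eligible for $B_T$. If there is none, take $p_T=x_T^d$.
3. *Track.* For $k>T$, take $p_k=x_k^d$.

**Theorem 1 (Capture).** Let Assumptions 1 and 2 hold with $\rho>3h$, and suppose $s\sqrt{2\log N}\le\ell_0$ for a fixed $\ell_0<2\chi_-(\rho-h)$. Then $\mathbf{Cap}$ is admissible. With probability $1-o(1)$,
$$T\le1+(1+o(1))\frac{\log N}{n\log(1/s)},$$
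and from step $T$ on all particles carry one fixed intent in $G$. The tracking error is at most $\bar d\Delta t$ at every step after $T$.

*Proof.* Every waypoint is within $\rho'$ of the reference, so the policy is admissible. The last claim is immediate.

Call an evasion step *successful* if it is quiet and satisfies items 1–3 of Lemma 2. Suppose that steps $1,\dots,k-1$ were successful, that steps $0$ and $k$ are quiet, and that $p_k=\bar p_k$ or $p_k\in B_k$. We first check (O) at step $k$.

For $k=1$ there are no old particles. For $k\ge2$, each old particle has its estimate within $Cs$ of $y_{k-1}$, hence in $\Omega$. Its prediction is therefore within $h+o(1)$ of $\bar p_{k-1}$. There are two cases.

- If $k\ge3$, then $\|p_k-\bar p_{k-1}\|\ge2\rho'-h-\eta$. Every old residual has length at least $\chi_-(2\rho-2h-\eta)-o(1)\ge\ell_0+c$. Since $N\le e^{\ell_0^2/2s^2}$, the old likelihoods sum to at most $e^{-c/s^2}$. This gives (O), because $m\ge s^n$.
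- If $k=2$, then $\|p_2-\bar p_1\|\ge\rho'-2h-\eta$. Every old residual has length at least $\chi_-(\rho-3h-\eta)-o(1)\ge c$. Success at step 1 gives $N\le CM_1s^{-n}=Cms^{-2n}$. Hence $Ne^{-c/s^2}\le sm$, and (O) holds.

The decision to evade and the waypoint $\bar p_k$ are fixed before the new particles are drawn. Lemmas 1 and 2 therefore apply. Given the preceding successes, a quiet evasion step fails with probability at most $Ce^{-cm_k}$, where $m_k\triangleq M_{k-1}s^n$.

Along successful steps,
$$c\Lambda\le M_k\le Cs^nM_{k-1}.$$
There are thus at most $\log N/\log(s^{-n}/C)=O(s^{-2})$ of them, which gives the bound on $T$. All steps in this range are quiet with probability $1-o(1)$.

On every sample path, the values $m_k$ at evasion steps up to the first failure are at least $\Lambda$, and each is at most half the preceding one. The probability that the first failure occurs at a quiet step is the expected sum of the conditional failure probabilities, so it is at most
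$$C\sum_{j\ge0}e^{-c2^j\Lambda}=o(1).\tag{7}$$

Finally, $M_{T-1}\ge\min\{N,c\Lambda\}\to\infty$, and Lemma 3 applies at step $T$. Capture is permanent by Section 4.1. ∎

The maneuver itself does not expose the goal to the filter.

**Corollary 1 (Infinite-horizon privacy).** In Theorem 1, put $\bar S\triangleq(4\pi\sigma_x^2)^{n/2}/|\Omega|$. Suppose $\gamma(x_0)\le\bar S$, and $\gamma(g)\le\bar S$ for every goal in $G$. For each fixed $\delta>0$,
$$\mathbb P\Big[H_k\ge\log|\Omega|-\tfrac n2\log(2\pi e\sigma_x^2)-\delta\ \text{ for all }k\ge0\Big]\to1.$$

*Proof.* By (1), it suffices to show that $\sup_kS_k\le\bar S+\delta'$ with probability $1-o(1)$, for each $\delta'>0$. The uniform mean of $\gamma$ over $\Omega$ is at most $\bar S$, so the law of large numbers handles $k=0$. The hypothesis on $G$ handles $k\ge T$.

After a successful evasion step, the newly drawn particles have total weight at most $Cs^n$. At step 1, the bound $\|\varepsilon_i\|\le Cs$ forces every retained goal to be $x_0+O(\sqrt s)$. Thus $S_1\le\bar S+o(1)$.

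For $2\le k<T$, condition on the residuals, which determine the numbers of copies. By Lemma 1, the retained goals are independent and uniform. The copies of one particle have total weight at most $1/W\le C/m_k$. Hoeffding's inequality bounds the probability of $S_k>\bar S+\delta'$ by $e^{-c\delta'^2m_k}$. These terms are summed as in (7). ∎

**Remark 1.** Up to $\delta$, this level is the value obtained by replacing the adversary's goal density with the constant $1/|\Omega|$. The barrier of [1] is a constant minus $\log S_k$, plus two nonnegative terms. The same proof therefore bounds that barrier from below for all time.

## 5 Discussion: Feasibility of Capture

Theorem 1 requires $\ell$ to be smaller than about $2\chi_+\rho$. This requirement is close to necessary. Define
$$\rho_c\triangleq\frac{\ell}{2\chi_+}=\frac{s}{\chi_+}\sqrt{\tfrac12\log N},\qquad \kappa\triangleq(4+\lambda_+^2)\chi_++\frac{2h}{\rho}.$$
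Here $K=1-\chi_+$ is a lower bound on the Kalman gain, and $\kappa$ is small when $K$ is near one and $\Delta t$ is small.

**Theorem 2 (Critical envelope).** Let Assumptions 1 and 2 hold, and let $\kappa\le1/4$.

1. If $\rho_c\le(1-\kappa)\rho$, the conclusions of Theorem 1 hold.
2. If $\rho_c\ge(1+\kappa)\rho$, then under every admissible policy the probability of capture within $e^{c/s^2}$ steps is at most $e^{-c/s^2}$.

*Proof.* Write $\chi\triangleq\chi_+$, and note that $\chi-\chi_-\le\lambda_+^2\chi^2$. For item 1, one has $\rho\ge8h$ and
$$2\chi_-(\rho-h)\ge2\chi\rho\,(1-\lambda_+^2\chi-h/\rho)>2\chi\rho(1-\kappa).$$
So Theorem 1 applies with $\ell_0=2\chi\rho(1-\kappa)$.

For item 2, work on the event that $\|w_k\|\le h/2$ and $\|\xi_k\|\le h$ throughout the horizon. For small $c$, it fails with probability at most $e^{-c/s^2}$. On it, $y_k\in\Omega$ and $D\triangleq\|y_k-y_{k-1}\|\le2\rho+2h$. Call a particle *near* if its estimate is within $2\ell$ of the latest observation, and *far* otherwise.

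*Near particles have comparable likelihoods.* Let $i$ be near at the start of step $k$. Since
$$a_i-y_{k-1}=(1-\lambda_i\Delta t)(\hat x_i-y_{k-1})+\lambda_i\Delta t\,(g_i-y_{k-1}),$$
one has $\|a_i+\xi_k-y_{k-1}\|\le2\ell+2h$. Therefore
$$\chi_-(D-2\ell-2h)\le\|\varepsilon_i\|\le\chi(D+2\ell+2h).$$
The hypothesis $\ell\ge2\chi\rho(1+\kappa)$ gives
$$\chi(2\rho+4h)\le\frac{1+2h/\rho}{1+\kappa}\,\ell\le(1-3\chi)\ell.$$
Hence $\|\varepsilon_i\|\le(1-\chi)\ell$. The residual lengths of two near particles differ by at most $\lambda_+^2\chi^2D+4\chi(\ell+h)\le\kappa\ell$. Since $\ell^2/2s^2=\log N$, near particles $i,j$ satisfy
$$L_i\ge N^{\chi-1},\qquad L_i/L_j\le N^{2\kappa(1-\chi)}\le N^{(1-\chi)/2}.\tag{8}$$

*Near particles carry most of the weight.* Every step starts in one of two states:

- (a) the weights are uniform, more than half of the particles are near, and every far particle is new;
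- (b) $\sum_i\omega_i^2\le1/N_0$, and the far particles have total weight below $N^{-2}$.

State (a) holds initially. In either state, (8) gives
$$\textstyle\sum_j\omega_jL_j\ge\tfrac12N^{\chi-1}.\tag{9}$$
A particle that is far after the update has $L_i<N^{-4}$. By (9), such particles have total updated weight below $N^{-2}$. Without resampling, state (b) follows. With resampling, they receive no copies, because $\omega_{\rm eff}\ge1/N$. By (2), fewer than $N_0\le N/2$ particles are drawn, so state (a) follows.

*Capture requires an abrupt collapse.* Suppose capture first occurs at step $k$. The heaviest particle always receives a copy, and new intents are almost surely distinct from old ones. So step $k$ resamples and draws nothing.

By (2), every $N\omega_i^\sharp/\omega_{\rm eff}$ with $i\in\mathcal M$ is then a positive integer. Hence $\mathcal M$ lies in one family $F$. Let $f\ge N_{\rm eff}$ be its size, and let $\omega_F,L_F,\omega_F^\sharp$ refer to one member. Since $\omega_F^\sharp$ is the largest weight, $\sum_i(\omega_i^\sharp)^2\le\omega_F^\sharp$, and so
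$$f\le1/\omega_F^\sharp<N_{\rm eff}+1.$$
Thus $f=N_{\rm eff}<N/J$. As $N/f$ is an integer, $f\le N/(J+1)$. The same display gives $1-f\omega_F^\sharp<\omega_F^\sharp$. Therefore $f\omega_F^\sharp>1/2$ and
$$\sum_{j\notin F}\omega_jL_j<\omega_FL_F.\tag{10}$$

If $F$ was far at the start of the step, its total weight was at most $1/N$ in either state. By (9), its updated weight is at most $2N^{-\chi}<1/2$, a contradiction.

So $F$ was near. In state (a), the near particles outside $F$ have weight at least $\frac12-\frac13$. In state (b), $f\omega_F^2\le1/N_0$ gives $f\omega_F\le\sqrt{J/(J+1)}$, so they again have weight at least $c$. In both states, $\omega_F\le\sqrt{J/N}$. Now (8) and (10) give
$$cN^{-(1-\chi)/2}<\sqrt{J/N},$$
which is false for large $N$. ∎

**Remark 2.** Item 2 excludes capture. It does not exclude other forms of obfuscation.

**Further Control Policies.** The policy $\mathbf{Cap}$ reads the adversary's particles. For generic polynomial $N$, the zigzag alone suffices.

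**Theorem 3 (Open-loop capture).** Let Assumptions 1 and 2 hold with $\rho>3h$. Let $N=s^{-\nu+o(1)}$, where $\nu/n>1$ is not an integer. If the agent follows (6) for $T=\lceil\nu/n\rceil$ steps, the filter is captured with probability $1-o(1)$. The law of the common goal converges in total variation to the uniform law on $\Omega$.

*Proof.* Here $\ell\to0$. By the proof of Theorem 1, the first $T-1$ steps are successful with probability $1-o(1)$, and $M_k=s^{-\nu+nk+o(1)}$ along them. Step $T$ therefore has $M=s^{-\nu'+o(1)}$ new particles, with $0<\nu'<n$. If it is quiet, its old residuals have length at least $c$.

Put $b\triangleq(\Lambda/M)^{1/n}$ and $u\triangleq2s^2\log(N/s)$. Then $b\to0$ and $u/b^2\le s^c$. By (D), some new residual lies in $b\mathbb B$, except with probability $e^{-c\Lambda}$. The expected number of pairs of distinct new particles with
$$\|\varepsilon_i\|\le b,\qquad 0\le\|\varepsilon_j\|^2-\|\varepsilon_i\|^2\le u$$
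is at most $CM^2b^n\cdot b^{n-2}u=C\Lambda^2u/b^2\to0$.

With probability $1-o(1)$, the largest likelihood therefore exceeds every other by a factor of at least $N/s$, and $N_{\rm eff}=1$. This event and the winner are determined by the residuals. By Lemma 1, the winner's goal is conditionally uniform. ∎

If each particle draws its own propagation noise, copies drift apart and capture is no longer absorbing. The agent can still reach capture and then maintain it.

**Theorem 4 (Independent propagation noise).** Replace $\xi_k$ by independent copies $\xi_k^{(i)}$. Let Assumptions 1 and 2 hold with $\rho>3h$, $N\ge1/s$ and $\ell\to0$. Then, with probability $1-o(1)$, $\mathbf{Cap}$ produces $N$ identical particles with intent in $G$, within the time bound of Theorem 1.

Fix any $b\in(0,\rho)$. Suppose the agent thereafter steers to whichever of $x_k^d\pm bv$ is farther from the common prediction. Then capture persists for $k'$ further steps with conditional probability at least $1-Ck'\ell$.

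*Proof.* Choose $C_0$ so that $\max_i\|\xi_k^{(i)}\|\le C_0\ell$ except with probability $N^{-3}$. Use this bound, which is $o(1)$, for the propagation noise in the definition of a quiet step. At most $1+\log N$ steps are involved, so all are quiet with probability $1-o(1)$.

In Lemma 1, condition only on the noises of the old particles. The density bounds (D) survive convolution with the noises of the new ones. Lemma 2 and the verification of (O) are unchanged. In Lemma 3, condition on the predictions and on $w_k$, with $\|d_k+w_k\|\le\sqrt A\,s/2$. Then $L_i\ge e^{-A/2}$ with probability $1-o(1)$, and every other new particle has $\mathbb EL_j\le C\exp(-c\|a_j-a_i\|^2/s^2)$. Markov's inequality gives $N_{\rm eff}=1$ with probability $1-o(1)$. This proves the first claim.

Now let a step start with $N$ identical particles, with prediction $a$. Put $z\triangleq y_k-a$. Except with probability $e^{-c/s^2}$, one has $\|z\|\ge b/2$. Condition on such a $z$.

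The distances $X_i\triangleq\|z-\xi_k^{(i)}\|$ are independent. Their common distribution function $\Phi$ is log-concave by Prékopa's theorem. Their minimum $X_*$ is at least $u_0\triangleq\|z\|-C_0\ell\ge b/4$, except with probability $N^{-3}\le\ell$.

The ball about $z$ of radius $u_0-\ell$ contains a ball of radius $s$ within distance $C\ell$ of the origin. Hence $\Phi(u_0-\ell)\ge N^{-C}$. By concavity,
$$(\log\Phi)'\le\alpha\triangleq C\ell/s^2\quad\text{on }[u_0,\infty).$$

Let $L_*$ be the largest likelihood. If $X_*\ge u_0$, then $L_j/L_*\le e^{-\beta(X_j-X_*)}$, where $\beta\triangleq\chi_-^2b/4s^2$. Given $X_*$, the other distances are independent and conditioned to exceed it. Integration by parts yields
$$\mathbb E\Big[\sum_{j\ne *}\frac{L_j}{L_*}\,\Big|\,X_*\Big]\le\frac{N-1}{1-\Phi(X_*)}\int_0^\infty\!\beta e^{-\beta u}\big(\Phi(X_*+u)-\Phi(X_*)\big)\,du\le\frac{(N-1)\Phi(X_*)}{1-\Phi(X_*)}\cdot\frac{\alpha}{\beta-\alpha}.$$
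The first factor on the right has expectation one, because $\Phi(X_*)$ is the minimum of $N$ uniform variables. The second is $O(\ell)$.

So $\sum_{j\ne*}L_j\le L_*/3$ except with probability $C\ell$. In that case $N_{\rm eff}\le\lfloor16/9\rfloor=1$, and the step ends with $N$ identical particles again. A union bound completes the proof. ∎

## 6 Conclusion

For the observer of [1], in the small-noise regime studied here, obfuscation can be a one-time expense. A zigzag exhausts the filter's supply of new hypotheses, and one further step selects the intent it will hold. With shared propagation noise, the agent may then track its reference indefinitely without affecting the observer's belief. For high gain and fast sampling, the price is an envelope of radius $\frac{s}{1-K}\sqrt{\frac12\log N}$, up to the relative error $\kappa$. Doubling that price requires the adversary to raise $N$ to its fourth power.

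The results are asymptotic, and no claim is made for the parameter values of the experiment in [1]. They also depend on the resampling rule: reserving slots for new draws at every resampling would preclude capture as defined here. Two questions remain open. One is whether capture is possible when the agent cannot outrun the observer's motion model. The other is whether open-loop capture extends to the whole range of Theorem 1.
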